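\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\spec}{spec}

\title{Certified Sparse Fourier Reconstruction of Non-negative Vectors with Arbitrary Support Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be any set of $m$ indices in a finite abelian group of order $N$. We show that there are ${\cal O}(m\log^4(2m)+\log N)$ frequencies, depending only on $T$, with the following property. If a real vector supported in a translate of $T$ matches an \emph{arbitrary} non-negative vector at these frequencies up to errors $\delta$, then the Euclidean distance of the two vectors is ${\cal O}(\delta)$. For distance ${\cal O}(\sqrt m\,\delta)$, already ${\cal O}(m\log^2(2m)+\log N)$ frequencies suffice. The known bounds for general $T$ contain the product $m\log(N/m)$. For distance ${\cal O}(\delta)$, we prove a lower bound of order $m+\log N$ for every $T$. We also derive a deterministic reconstruction algorithm for a prescribed chain of shapes that knows neither the position nor the size of the support. It needs precomputed sampling sets, for which we give no fast construction. With these sets, its run time is polynomial in $m$ and $\log N$ if the group is cyclic of order $2^J$ and the signal-to-noise ratio is polynomially large in $m$ and $\log N$.
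\end{abstract}

\section{Introduction}

A sparse FFT reads only a small part of the Fourier data. For general vectors it therefore has to trust an assumption on the solution, since the unread data could be anything. For non-negative vectors the situation is different. Plonka and Wannenwetsch \cite{PW16} gave a deterministic algorithm that, for exact data and $N=2^J$, is correct for every $x\in\R_+^N$. It reads only ${\cal O}(m\log(N/m))$ samples if $x$ happens to vanish outside an interval of length $m$. These samples thus prove that the result is right. We ask how short such a proof can be for noisy data, and whether it matters that the support is an interval.

If a bound for the length of the interval is known, complex vectors can be treated as well \cite{PW15}. The method of \cite{PW16} has been extended to $m$-sparse vectors in \cite{PWCL,PvW}, and a randomized method for positive vectors is given in \cite{LLMR}. For exact data, the first $m+1$ Fourier coefficients distinguish an $m$-sparse vector in $\R_+^N$ from all other non-negative vectors, see e.g.\ \cite{DT}. However, the error amplification of low frequency data grows with $N$, see \cite{MC}.

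Other results for arbitrary supports come from compressed sensing. A fixed $m$-sparse vector can be recovered from ${\cal O}(m\log N)$ random samples \cite{CRT}. Bounded error amplification follows from the restricted isometry property, for which ${\cal O}(m\log^2(2m)\log N)$ samples suffice \cite{HR}. This has recently been improved to ${\cal O}(m\log(2m)\log(2N/m))$ in \cite{BIK}. For signed block sparse vectors, adaptive sampling can beat the product $m\log(N/m)$, while in the noise model of \cite{CKSZ} non-adaptive sampling cannot.

\medskip

All stable bounds for arbitrary supports that we know of contain this product. In this paper we show that, for certifying a non-negative vector, it can be replaced by a sum. For every set $T$ of size $m$, in every finite abelian group of order $N$, a fixed set of
\[
{\cal O}(m\log^2(2m)+\log N)\qquad\text{or}\qquad{\cal O}(m\log^4(2m)+\log N)
\]
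frequencies separates the vectors supported in translates of $T$ from all other non-negative vectors. The error amplification is ${\cal O}(\sqrt m)$ in the first case and an absolute constant in the second (Theorem \ref{main}). No arithmetic structure of $T$ is assumed. The new ingredient is a family of functions that attain their maximum on all of $T$, together with an entropy estimate for their level sets.

The second bound is optimal up to the factor $\log^4(2m)$ for every $T$, and up to a constant if $m\log^4(2m)\le\log N$ (Theorem \ref{lower}). It also shows that checking a result can be much cheaper than finding it. For $m\approx\log N$ and bounded error amplification, every proposed $m$-sparse solution can be checked with ${\cal O}(\log N(\log\log N)^4)$ samples. A deterministic algorithm needs $\Omega(\log^2N/\log\log N)$ samples in the worst case to find it.

The results have two limitations. For general $T$, the two bounds improve the order of those in \cite{CRT} and \cite{BIK} when $m\to\infty$ with $\log^2m=o(\log N)$ and $\log^3m=o(\log N)$, respectively, but not when $m$ is a power of $N$. (For intervals and equidistant pieces, we obtain ${\cal O}(m+\log N)$ for all $m$, see Remark \ref{doubling}.) Further, we prove the existence of the sampling sets but do not construct them in sublinear time.

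In Section 2 we construct sparse non-negative polynomials with a prescribed zero set. Section 3 turns them into stable sampling sets. The reconstruction algorithm is derived in Section 4, and Section 5 contains the lower bounds.

\subsection{Notations}

Let $G$ be an abelian group of order $N\ge2$ with character group $\widehat G$. The Fourier transform of $x\in\C^G$ is $\widehat x_\chi=\sum_{u\in G}x_u\chi(u)$. For $G=\Z_N$ we write $\widehat x_k=\sum_ux_u\,e(-ku/N)$, where $e(\theta):=\exp(2\pi{\rm i}\theta)$. As in \cite{PW16}, the given data $y$ satisfy
\begin{equation}\label{noise}
|y_\chi-\widehat x_\chi|\le\delta\qquad\text{for all }\chi\in\widehat G.
\end{equation}
For $S\subset\widehat G$ let $\|\widehat x\|_S:=\max_{\chi\in S}|\widehat x_\chi|$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants that may change from line to line.

Throughout, $T\subset G$ has $m\ge1$ elements. A real vector $h$ is \emph{admissible} if $h_u\ge0$ for all $u\notin T$. We call $S\subset\widehat G$ a \emph{$\kappa$-certificate for $T$} if
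\[
\|h\|_2\le\kappa\,\|\widehat h\|_S\qquad\text{for all admissible }h.
\]
A translation of $h$ does not change $|\widehat h_\chi|$. Hence, a $\kappa$-certificate satisfies
\begin{equation}\label{use}
\|x-z\|_2\le\kappa\,\|\widehat x-\widehat z\|_S
\end{equation}
for every $x\in\R_+^G$ and every real $z$ supported in a translate $T+\mu$.

For a function $f=\sum_\chi c_\chi\chi$ on $G$, let $\spec f:=\{\chi:c_\chi\ne0\}$ and $\|f\|_A:=\sum_\chi|c_\chi|$. Then
\begin{equation}\label{dual}
\Big|\sum_uf(u)h_u\Big|=\Big|\sum_\chi c_\chi\widehat h_\chi\Big|\le\|f\|_A\,\|\widehat h\|_{\spec f}.
\end{equation}
We recall a standard consequence of the Cauchy--Schwarz inequality and Parseval's identity.

\begin{lemma}\label{conv}
For $a,b\in\C^G$, the function $f(u)=\sum_va_vb_{v+u}$ satisfies $\|f\|_A\le\|a\|_2\|b\|_2$. In particular, $\|1_T\|_A\le\sqrt m$.
\end{lemma}

\section{Sparse non-negative polynomials with prescribed zeros}

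By (\ref{dual}), a function $f$ that vanishes on $T$ and is positive elsewhere bounds the mass of an admissible vector outside $T$. We want $\spec f$ to be small. A uniform approximation of $1-1_T$ by random sampling of its Fourier expansion uses ${\cal O}(m\log N)$ terms, cf.\ \cite{BS}. Here $m$ is the squared $A$-norm, and $\log N$ pays for controlling the error at $N$ points.

We will separate these two costs. Most of $G$ can be told apart from $T$ by a function of bounded $A$-norm. Functions of larger norm are then needed only on smaller sets of points.

\bigskip\noindent
\textbf{(1) Functions that are maximal on $T$.}
Let $K:=\lceil\log_2(2m)\rceil$, so that $m+K\le2^K<4m$. For $1\le j\le K$ and $\rho=2^{-j}$, let $n_t,n'_t$, $t\in T$, be independent geometric random variables that take the value $n\ge0$ with probability $(1-\rho)\rho^n$. We put
\[
X_j:=\sum_{t\in T}(n_t-n'_t)\,t\in G
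\]
and denote its distribution by $p_j$. Raising $n_t$ by one is injective and multiplies the probability of an outcome by $\rho$. Therefore
\begin{equation}\label{step}
p_j(v+t)\ge2^{-j}p_j(v),\qquad v\in G,\ t\in T.
\end{equation}
We define
\[
g_j(u):=\sum_{v\in G}\min\{p_j(v),\,2^jp_j(v+u)\},\qquad U_j:=\{u:g_j(u)\ge1/2\},\qquad\ell_j:=\log|U_j|.
\]
This is a weighted form of the classical plateau functions, see \cite[Section 2.6]{Rudin}.

\begin{lemma}\label{plateau}
We have $0\le g_j\le1$, $g_j=1$ on $T$, and $\|g_j\|_A\le2^{j/2}$.
\end{lemma}

\begin{proof}
The first assertion is clear, and the second follows from (\ref{step}). With $B_\tau:=\{p_j>\tau\}$ and $B'_\tau:=\{2^jp_j>\tau\}$ we have
\[
g_j(u)=\int_0^\infty\sum_v1_{B_\tau}(v)\,1_{B'_\tau}(v+u)\,d\tau .
\]
Since $\int|B_\tau|\,d\tau=1$ and $\int|B'_\tau|\,d\tau=2^j$, Lemma \ref{conv} and the Cauchy--Schwarz inequality give $\|g_j\|_A\le\int(|B_\tau||B'_\tau|)^{1/2}d\tau\le2^{j/2}$.
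\end{proof}

The next estimate does not involve $N$. Its first step is modelled on the entropy form of Ruzsa's triangle inequality \cite{Ruzsa}.

\begin{lemma}\label{entropy}
We have $\sum_{j=1}^K2^j\ell_j\le CmK$.
\end{lemma}

\begin{proof}
Let $H$ denote Shannon entropy, let $X'_j$ be an independent copy of $X_j$, and put
\[
H_j:=H(X_j),\qquad D_j:=2H_j-H(X_j-X'_j)\ge0 .
\]
We first show that
\begin{equation}\label{level}
\ell_j\le8D_j+12j .
\end{equation}
We may assume that $|U_j|\ge8$. For $p_j(v)>0$ let $r(v,u):=\min\{1,2^jp_j(v+u)/p_j(v)\}$, so that $g_j(u)=\E\,r(X_j,u)$. Consider
\[
Y:=\sum_{u\in U_j}r(X_j,u)\,r(X'_j,u).
\]
The terms with $u\in T$ equal one, so $1\le Y\le|U_j|$. Further, $\E Y=\sum_{u\in U_j}g_j(u)^2\ge|U_j|/4$. The logarithm lies above its chord on $[1,|U_j|]$, and hence
\[
\E\log Y\ge\frac{\E Y-1}{|U_j|-1}\,\ell_j\ge\frac{\ell_j}8 .
\]
On the other hand, the distribution $q$ of $X_j-X'_j$ satisfies
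\[
q(X_j-X'_j)=\sum_{u\in G}p_j(X_j+u)\,p_j(X'_j+u)\ge4^{-j}\,p_j(X_j)\,p_j(X'_j)\,Y .
\]
Taking logarithms and expectations, we find $\E\log Y\le D_j+j\log4$. This proves (\ref{level}).

Next we compare consecutive levels. Let $j\ge2$ and $\rho=2^{-j}$. The generating functions of the geometric distributions satisfy
\[
\frac{1-2\rho}{1-2\rho z}=\Big(\frac{1-\rho}{1-\rho z}\Big)^2\cdot\left[\frac{1-2\rho}{(1-\rho)^2}\Big(1+\frac{\rho^2z^2}{1-2\rho z}\Big)\right].
\]
The factor in square brackets has non-negative coefficients and equals one at $z=1$. Thus a geometric variable with parameter $2\rho$ is distributed as an independent sum of two geometric variables with parameter $\rho$ and a non-negative integer remainder. The remainder has mean
\[
\frac{2\rho}{1-2\rho}-\frac{2\rho}{1-\rho}\le6\rho^2 .
\]
The geometric distribution maximizes the entropy for a given mean. Hence a non-negative integer variable with mean at most $a\le1$ has entropy at most
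\begin{equation}\label{geo}
(1+a)\log(1+a)-a\log a\le a\,(2+\log(1/a)).
\end{equation}
It follows that $X_{j-1}$ is distributed as $X_j+X'_j$ plus a function of $2m$ remainders, each of entropy at most $Cj4^{-j}$. By symmetry, $X_j+X'_j$ and $X_j-X'_j$ have the same distribution. Subadditivity of entropy now gives
\[
D_j\le2H_j-H_{j-1}+Cmj4^{-j}.
\]
With $H_0:=0$ this also holds for $j=1$. After multiplication by $2^j$ the sum telescopes,
\[
\sum_{j=1}^K2^jD_j\le2^{K+1}H_K+Cm\le CmK,
\]
where $H_K\le CmK2^{-K}$ by (\ref{geo}). Since $\sum_{j\le K}j2^j\le8mK$, the assertion follows from (\ref{level}).
\end{proof}

\noindent
\textbf{(2) Combining the levels.}
We set $g_{K+1}:=1_T$, $U_{K+1}:=T$, and
\[
\Phi:=K\,(1-1_T)+\sum_{j=1}^K2\sqrt{\ell_j}\,(1-g_{j+1}).
\]
Then $\Phi=0$ on $T$ and $\Phi\ge K$ outside $T$. By the three preceding lemmas,
\begin{equation}\label{V}
\|\Phi\|_A\le2K\sqrt m+6\sum_{j=1}^K\sqrt{2^j\ell_j}\le2K\sqrt m+6\Big(K\sum_{j=1}^K2^j\ell_j\Big)^{1/2}\le V:=C_0K\sqrt m,
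\end{equation}
with a fixed absolute constant $C_0\ge1$. Each $u\in U_1\setminus T$ lies in $U_j\setminus U_{j+1}$ for some $j\le K$, and then $\Phi(u)^2\ge\ell_j$. Each $j$ therefore contributes at most one to the following sum, and we obtain
\begin{equation}\label{Z}
\sum_{u\in U_1}\exp(-\Phi(u)^2)\le m+K .
\end{equation}

\bigskip\noindent
\textbf{(3) Reducing the number of terms.}
We use the partial coloring lemma of Lovett and Meka \cite[Theorem 4]{LM}. Taking the starting point $0$ and letting their tolerance tend to zero, it reads as follows.

\smallskip
\emph{Let finitely many $v_k\in\R^n$ and $c_k\ge0$ satisfy $\sum_k\exp(-c_k^2/16)\le n/16$. Then there is $s\in[-1,1]^n$ with $|\langle s,v_k\rangle|\le c_k\|v_k\|_2$ for all $k$, and $|s_i|=1$ for at least $n/2$ indices $i$.}
\smallskip

Repeated partial coloring is a known way to sparsify a sum, see e.g.\ \cite{RR}. We need a version with relative error, so that zeros and signs are preserved.

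\begin{lemma}\label{sparse}
Let $F:G\to[0,\infty)$, $a:=\|F\|_A$ and $Z:=\sum_u\exp(-F(u)^2)$. Then there is a real function $f$ with
\[
F/2\le f\le3F/2,\qquad\|f\|_A\le a,\qquad|\spec f|\le C(a^2+Z+1).
\]
\end{lemma}

\begin{proof}
Taking real parts in the Fourier expansion, we write $F=\sum_ia_i\psi_i$ with $a_i>0$ and $\sum_ia_i=a$. Each $\psi_i$ is the real part of a unimodular multiple of a character. Thus $|\psi_i|\le1$, $\|\psi_i\|_A\le1$ and $|\spec\psi_i|\le2$. We modify the weights $a_i$, keeping their sum, as long as the number $n$ of positive weights exceeds $n_0:=240^2(a^2+Z+1)$.

Let $I$ index the $\lfloor n/2\rfloor$ smallest positive weights. Each of them is at most $2a/n$. We apply the partial coloring lemma in $\R^I$ to the vectors $(a_i\psi_i(u))_{i\in I}$ with thresholds $4F(u)$, $u\in G$, and to $(a_i)_{i\in I}$ with threshold $0$. This is possible since $Z+1\le|I|/16$. After replacing $s$ by $-s$ if necessary, at least $|I|/4\ge n/10$ entries of $s$ equal $-1$.

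Now we replace $a_i$ by $(1+s_i)a_i$ for $i\in I$. The weights stay non-negative with sum $a$, and at most $0.9\,n$ of them are positive. The value of the function at $u$ changes by at most
\[
4F(u)\,\frac{2a}n\sqrt{\frac n2}\le\frac{6aF(u)}{\sqrt n}.
\]
Over all steps, the changes add up to at most $6aF(u)\,n_0^{-1/2}/(1-\sqrt{0.9})\le F(u)/2$.
\end{proof}

\begin{theorem}\label{poly}
For every $T\subset G$ with $m\ge1$ elements there is a real function $f$ with $|\spec f|\le C(m\log^2(2m)+\log N)$ and $\|f\|_A\le8$ that vanishes on $T$ and satisfies
\begin{equation}\label{fbound}
f\ge\Phi/V+(1-g_1).
\end{equation}
In particular, $f\ge1/(C_0\sqrt m)$ outside $T$.
\end{theorem}

\begin{proof}
Let $W:=V+2\sqrt{\log N}$ and $F:=W(\Phi/V+1-g_1)$. Then $F=0$ on $T$, and $\|F\|_A\le4W$ by (\ref{V}) and Lemma \ref{plateau}. We have $F\ge\Phi$ everywhere and $F\ge\sqrt{\log N}$ outside $U_1$. Hence (\ref{Z}) gives $Z\le m+K+1$. We apply Lemma \ref{sparse} and multiply the resulting function by $2/W$.
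\end{proof}

\begin{remark}
For $G=\Z_2^n$, the theorem says that any $m$ vertices of the cube $\{-1,1\}^n$ form the exact zero set on the cube of a polynomial that is non-negative there and has ${\cal O}(m\log^2(2m)+n)$ monomials. In particular, a Boolean function with $m$ ones is the sign of a polynomial with that many monomials. The sampling argument of \cite{BS} gives ${\cal O}(mn)$.
\end{remark}

\section{Sampling sets for noisy Fourier data}

Theorem \ref{poly} controls an admissible vector outside $T$. To control the whole vector, we add further frequencies in one of two ways. The first is a known consequence of spectral sparsification.

\begin{lemma}\label{bss}
For every non-empty $U\subset G$ there is $S\subset\widehat G$ with $|S|\le8|U|$ such that $\|h\|_2\le5\|\widehat h\|_S$ for all $h$ supported in $U$.
\end{lemma}

\begin{proof}
By \cite[Theorem 3.1]{BSS}, if $v_i\in\R^d$ satisfy $\sum_iv_iv_i^T=I$, then there are $s_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum_is_iv_iv_i^T\preceq9I$. We apply this on $\C^U=\R^{2|U|}$ to the $2N$ functionals $N^{-1/2}{\rm Re}\,\widehat h_\chi$ and $N^{-1/2}{\rm Im}\,\widehat h_\chi$. Each has squared norm $|U|/N$, so taking traces gives $\sum_is_i\le18N$. Thus $\|h\|_2^2\le18\|\widehat h\|_S^2$ for the set $S$ of characters that occur.
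\end{proof}

The second way uses that $\Phi$ is large at most points. Its proof is a weighted variant of the argument of Haviv and Regev \cite{HR}, which rests on Maurey's empirical method. The weights remove the usual factor $\log N$.

\begin{lemma}\label{hit}
Let $U\subset G$ and $R\ge2$, and let $\phi_u\ge1$, $u\in U$, satisfy $\sum_{u\in U}\exp(-\phi_u^2)\le1$. Then there is $S\subset\widehat G$ with $|S|\le CR^2\log^2R$ such that $\|h\|_2\le4\|\widehat h\|_S$ for all real $h$ supported in $U$ with $\sum_u\phi_u|h_u|\le R\|h\|_2$.
\end{lemma}

\begin{proof}
We may assume $\|h\|_2=1$, so that $|\widehat h_\chi|\le R$. Let $\lambda$ range over the powers of two in $[1/2,R]$, and let $L\le2+\log_2R$ be their number. For uniformly distributed $\chi$, Parseval's identity gives
\[
1=\E|\widehat h_\chi|^2\le\frac14+\sum_\lambda4\lambda^2\,{\mathbb P}(|\widehat h_\chi|\ge\lambda).
\]
Hence there is a level $\lambda$ such that $\{|\widehat h|\ge\lambda\}$ has density at least $\pi_\lambda:=1/(8L\lambda^2)$ in $\widehat G$.

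\emph{Rounding.} Let $\tau:=c\lambda^2/(R\log R)$. We define a random vector $z$ supported in $U$. If $\phi_u>8R/\lambda$, we put $z_u:=0$. These entries of $h$ have total modulus at most $\lambda/8$. Each other entry $h_u$ is rounded independently to one of the two adjacent multiples of $\tau\phi_u$, such that $\E z_u=h_u$. The rounding errors are bounded by $8\tau R/\lambda$, and their variances add up to at most $\sum_u\tau\phi_u|h_u|\le\tau R$. We apply Bernstein's inequality with deviation $\lambda/16$ to the real and imaginary parts. For every $\chi$ and sufficiently small $c$, it yields
\begin{equation}\label{bern}
{\mathbb P}\big(|\widehat z_\chi-\widehat h_\chi|>\lambda/4\big)\le4\exp\Big(-\frac{\lambda^2}{600\,\tau R}\Big)\le\frac{\pi_\lambda}{100}.
\end{equation}

\emph{Counting.} Let ${\cal N}_\lambda$ be the set of all vectors $(k_u\tau\phi_u)_{u\in U}$ with $k_u\in\Z$ and $\sum_u|k_u|\phi_u^2\le2R/\tau$. This set does not depend on $h$. Since $\E|z_u|\le|h_u|$, Markov's inequality shows that $z\in{\cal N}_\lambda$ with probability at least $1/2$. Moreover,
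\[
|{\cal N}_\lambda|\le\exp(2R/\tau)\prod_{u\in U}\sum_{k\in\Z}\exp(-|k|\phi_u^2)\le\exp(2R/\tau+4)\le\exp(CR^2\lambda^{-2}\log R).
\]

\emph{Choice of $S$.} We draw $n$ characters independently and uniformly. Suppose that $z\in{\cal N}_\lambda$ and that $E_z:=\{|\widehat z|\ge3\lambda/4\}$ has density at least $\pi_\lambda/2$. By Chernoff's inequality, at least $n\pi_\lambda/4$ draws lie in $E_z$, except with probability $\exp(-n\pi_\lambda/16)$. For a suitable $n\le CR^2\log^2R$, a union bound shows that some outcome has this property for all $\lambda$ and all such $z$. We fix this outcome and let $S$ be the set of drawn characters.

Now let $h$ and its level $\lambda$ be given. Call $\chi$ bad if $|\widehat z_\chi-\widehat h_\chi|>\lambda/4$. By (\ref{bern}) and Markov's inequality, the following three events hold together with probability at least $\frac12-\frac1{50}-\frac1{25}>0$: we have $z\in{\cal N}_\lambda$, the bad characters have density below $\pi_\lambda/2$, and fewer than $n\pi_\lambda/4$ draws are bad. For such a $z$, the set $E_z$ has density at least $\pi_\lambda/2$, so it contains a draw $\chi$ that is not bad. Then $|\widehat h_\chi|\ge\lambda/2\ge1/4$.
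\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $G$ be an abelian group of order $N\ge2$. Every $T\subset G$ with $m\ge1$ elements has
\begin{itemize}
\item[(a)] a $C\sqrt m$-certificate with at most $C(m\log^2(2m)+\log N)$ frequencies,
\item[(b)] an $84$-certificate with at most $C(m\log^4(2m)+\log N)$ frequencies.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $S$ will contain $\spec f$, with $f$ from Theorem \ref{poly}. Let $h$ be admissible and $\delta:=\|\widehat h\|_S$. By (\ref{dual}) we have $\sum_uf(u)h_u\le8\delta$, and all terms of this sum are non-negative. Thus (\ref{fbound}) gives
\begin{equation}\label{mass}
\sum_{u\notin T}h_u\le8C_0\sqrt m\,\delta,\qquad\sum_{u\notin U_1}h_u\le16\delta,\qquad\sum_{u\notin T}\Phi(u)h_u\le8V\delta .
\end{equation}

(a) We add the frequencies of Lemma \ref{bss} for $U=T$. The first inequality in (\ref{mass}) yields $\|h1_T\|_2\le5(\delta+8C_0\sqrt m\,\delta)$, and it also bounds the remaining part of $h$.

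(b) We add the frequencies of Lemma \ref{hit} for $U=U_1$, $\phi_u=\Phi(u)+\sqrt K$ and $R=2V$. The lemma applies by (\ref{Z}), since $m+K\le\exp(K)$. It contributes ${\cal O}(mK^4)$ frequencies. Let $h':=h1_{U_1}$. We have $\phi_u=\sqrt K$ on $T$ and $\phi_u\le2\Phi(u)$ outside $T$, so that
\[
\sum_u\phi_u|h'_u|\le\sqrt{Km}\,\|h'\|_2+16V\delta\le V(\|h'\|_2+16\delta).
\]
If $\|h'\|_2\ge16\delta$, then Lemma \ref{hit} and the second inequality in (\ref{mass}) give $\|h'\|_2\le4(\delta+16\delta)=68\delta$. In any case, $\|h\|_2\le68\delta+16\delta$.
\end{proof}

\begin{remark}\label{doubling}
For sets with additive structure, one level suffices. Let $U:=T+T-T$ and $|U|\le Dm$. The function $g(u):=|(T+u)\cap(T+T)|/m$ takes values in $[0,1]$, equals one on $T$, vanishes outside $U$, and has $\|g\|_A\le\sqrt D$. We apply Lemma \ref{sparse} to $F=\sqrt{\log(2N/m)}\,(1-g)$, for which $Z\le(D+1)m$. By (\ref{dual}), the resulting function bounds the mass of $h$ outside $U$ by $4\sqrt D\,\delta$. Together with Lemma \ref{bss} for $U$, we obtain an ${\cal O}(\sqrt D)$-certificate of size ${\cal O}(D(m+\log(2N/m)))$. One can take $D=3$ for an interval and $D=9$ for disjoint equidistant intervals of equal length, the two kinds of support discussed in \cite{PW16}.
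\end{remark}

\section{Reconstruction algorithm for non-negative vectors}

We fix any enumeration $t_1,\dots,t_N$ of $G$. The \emph{support length} of $x$ with respect to this enumeration is the least $m\ge1$ such that $x$ is supported in a translate of $\{t_1,\dots,t_m\}$. For the enumeration $0,1,\dots,N-1$ of $\Z_N$, this is the support length of \cite{PW16}. We want to reconstruct $x$ without knowing $m$ or the translation. We count operations on real numbers, including evaluations of characters and of arguments of complex numbers.

\bigskip\noindent
\textbf{(1) Testing a given translation.}
Let $S$ be a certificate for $T$, and let $\mu\in G$. Regard $\C^S$ as a real Euclidean space with unit vectors $e_\chi$. Let $\Pi$ be the orthogonal projection onto the subspace of all $(\widehat z_\chi)_{\chi\in S}$ with real $z$ supported in $T+\mu$. We use a perceptron iteration, starting with $v:=\Pi y$. As long as $|y_\chi-v_\chi|>2\delta$ for some $\chi\in S$, we replace $v$ by $v+\delta\,\Pi(\zeta e_\chi)$, where $\zeta=(y_\chi-v_\chi)/|y_\chi-v_\chi|$. If this ends within $|S|$ steps, the test succeeds and returns $z$ with $\|y-\widehat z\|_S\le2\delta$. Otherwise it fails.

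If $x$ is supported in $T+\mu$, then the test succeeds. Indeed, $v^*:=(\widehat x_\chi)_{\chi\in S}$ then lies in the subspace, and initially $\|v-v^*\|_2^2\le|S|\delta^2$. In each step we have $\langle v^*-v,\zeta e_\chi\rangle>\delta$, so the squared distance decreases by at least $\delta^2$. The cost of the test is polynomial in $|S|$ and $m$.

\bigskip\noindent
\textbf{(2) Finding the translation.}
One can always try all $N$ translations, without further samples. For $N=2^J$, adaptive samples yield a short list. We combine random dilation and phase unwrapping, as used in sparse FFTs \cite{HIKP,PW15}, with a pointwise bound for exponential sums of the type studied in \cite{BE}.

\begin{lemma}\label{list}
There is an absolute constant $c_0$ with the following property. Let $G=\Z_N$, $N=2^J$, and $|T|=m\ge2$. Given $m+1$ integers depending only on $T$ and $N$, a deterministic procedure reads ${\cal O}(m\log^2m+\log N)$ samples, performs $(m+\log N)^{{\cal O}(1)}$ operations, and returns at most $m^3$ elements of $G$. If $x\ge0$ is supported in $T+\mu$, the data satisfy (\ref{noise}), and $\|x\|_1>m^{c_0}\delta$, then $\mu$ is among them.
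\end{lemma}

\begin{proof}
The procedure returns the empty list whenever one of its steps is impossible, so that the cost bounds hold for all data. To prove correctness, let $x_u=w^*_{u-\mu}$ with $w^*\ge0$ supported in $T$. After dividing the data by ${\rm Re}\,y_0$, we have $1/2\le\|w^*\|_1\le2$ and $\delta\le2m^{-c_0}$. We use the parameters
\[
\eta=\frac1{8m^4},\quad\varepsilon=m^{-12},\quad Q=\frac4{\varepsilon\eta},\quad\gamma=\frac{\varepsilon}{\sqrt{6Q}},\quad I=\Big\lceil\log_2\frac{108Q}{\varepsilon^2}\Big\rceil ,
\]
and choose $c_0$ last. Let $\|\theta\|$ denote the distance of $\theta$ to $\Z$.

For $d\ne0$ and random odd $\sigma$, the point $\sigma d/N$ is uniform among the odd multiples of some $2^{-k}$ modulo one. Thus $\|\sigma d/N\|<\eta$ has probability at most $4\eta$, and we can fix $\sigma$ with
\begin{equation}\label{sep}
\|\sigma d/N\|\ge\eta\qquad\text{for all nonzero }d\in T+T-T-T .
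\end{equation}
Put $\theta_t:=\sigma t/N$ and $P_{w,\alpha}(a):=\sum_{t\in T}w_t\,e(-a(\theta_t+\alpha))$. Then $\widehat x_{\sigma a}=P^*(a)$, where $P^*:=P_{w^*,\alpha^*}$ and $\alpha^*:=\sigma\mu/N$. We will use the estimate
\begin{equation}\label{kernel}
\Big|\frac1Q\sum_{a=0}^{Q-1}e(a\theta)\Big|\le\min\Big\{1,\frac1{2Q\|\theta\|}\Big\}.
\end{equation}

\emph{Candidates.} By (\ref{sep}), (\ref{kernel}) and Gershgorin's theorem, the matrix $M=(e(-a\theta_t))_{0\le a<Q,\,t\in T}$ satisfies $\|w\|_2\le\sqrt2\,\|Mw\|_\infty$ for all $w\in\C^T$. Fix rows $a_1,\dots,a_m$ with a determinant of maximal modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most one. Hence $\|w\|_2\le\sqrt2\,m\max_i|(Mw)_{a_i}|$. The precomputed integers are $\sigma,a_1,\dots,a_m$.

For each $\alpha$ in a grid of spacing $m^{-c_1}$ in $[0,1]$, we solve $P_{w,\alpha}(a_i)=y_{\sigma a_i}$, $i=1,\dots,m$, and replace $w$ by the positive part of its real part. If $\|w\|_1\le3$, we call $P_{w,\alpha}$ a candidate. For the grid point next to $\alpha^*$ we obtain $\|w-w^*\|_1\le Cm^2(\delta+Qm^{-c_1})$. Note that $3^IQ$ and $1/\gamma$ are bounded by fixed powers of $m$. For large absolute constants $c_1,c_0$, we therefore have $\delta\le\gamma/8$, and some candidate $P^\circ$ satisfies
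\begin{equation}\label{good}
|P^\circ(a)-P^*(a)|\le\gamma/8\qquad\text{for }|a|\le3^IQ.
\end{equation}

\emph{Elimination.} Call two candidates distant if their difference $\Delta$ satisfies $|\Delta(a)|\ge\varepsilon$ for some integer $|a|\le Q$. Let $\Omega_i:=\Z\cap[-3^iQ,3^iQ]$, and let $E_i$ be the mean of $|\Delta|^2$ on $\Omega_i$. Then $E_0\ge\varepsilon^2/(3Q)$ and $E_i\le36$. The first $i$ with $E_{i+1}\le2E_i$ thus satisfies $i\le I$ and $E_i\ge E_0$. We assign this level $i$ to the pair.

The function $\Delta$ lies in a shift invariant space of dimension at most $2m$. Take an orthonormal basis of the restrictions of this space to $\Omega_i$, and average the sum of its squared moduli. This gives a point $b\in\Omega_i$ at which the squared modulus of every function in the space is at most $2m$ times its mean on $\Omega_i$. Applying this to $\Delta(\cdot+a-b)$, we find
\[
|\Delta(a)|^2\le6mE_{i+1}\le12mE_i,\qquad a\in\Omega_i .
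\]
Consequently $|\Delta|^2\ge E_i/2\ge\gamma^2$ on a fraction at least $1/(24m)$ of $\Omega_i$.

There are $m^{{\cal O}(1)}$ distant pairs. For each level, a greedy choice of ${\cal O}(m\log m)$ points therefore provides every pair of that level with a point where $|\Delta|\ge\gamma$. We read $y_{\sigma a}$ at all these ${\cal O}(m\log^2m)$ points and select a candidate $P=P_{w,\alpha}$ that matches these data up to $\gamma/4$. By (\ref{good}), $P^\circ$ does so as well. Hence $P$ and $P^\circ$ are not distant, and $|P(a)-P^*(a)|\le2\varepsilon$ for $|a|\le Q$.

\emph{Comparison with $x$.} By (\ref{sep}), all pairs $t,s\in T$ with $\|\theta_t+\alpha^*-\theta_s-\alpha\|<\eta/2$ have the same difference $d=t-s$. If there is no such pair, let $d=0$. We average $e(a(\theta_t+\alpha^*))(P^*-P)(a)$ over $0\le a<Q$ and use (\ref{kernel}) to get
\[
w^*_t\le w_{t-d}+2\varepsilon+\frac4{Q\eta}=w_{t-d}+3\varepsilon,
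\]
where $w$ and $w^*$ are zero outside $T$. In the same way, $w_s\le w^*_{s+d}+3\varepsilon$. With $\nu:=\mu+d$, it follows that $\sum_u|x_u-w_{u-\nu}|\le6m\varepsilon$. In particular, $\|w\|_1\ge1/4$.

\emph{Computation of $\nu$.} For any integer $b$, the matrix $(\widehat w_{(k-l)b})_{k,l=0}^m$ has rank at most $m$ and diagonal entries $\|w\|_1$. It is thus not strictly diagonally dominant, so $|\widehat w_{ab}|\ge1/(4m)$ for some $1\le a\le m$. We apply this first with $b=1$ and then with $b=2b_i$. This gives integers $1\le b_0\le m$ and $b_1,\dots,b_J$ with
\[
b_{i+1}/b_i\in\{2,4,\dots,2m\},\qquad|\widehat w_{b_i}|\ge1/(4m).
\]
The quotient $y_{b_i}/\widehat w_{b_i}$ differs from $e(-b_i\nu/N)$ by at most $4m(\delta+6m\varepsilon)\le1/(10m)$. It thus determines $b_i\nu/N$ modulo one up to $1/(10m)$.

Let $\beta$ be the representative of $b_0\nu/N$ next to its estimate. If the real number $(b_i/b_0)\beta$ is known up to $1/(10m)$, then $(b_{i+1}/b_0)\beta$ is known up to $1/5$, and the next sample reduces this error to $1/(10m)$. Since $b_J/b_0\ge N$, we finally obtain $b_0\nu$ modulo $N$ exactly. This leaves at most $m$ values for $\nu$, and we return the union of the corresponding sets $\nu-(T-T)$.
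\end{proof}

Let $T_i:=\{t_1,\dots,t_{2^i}\}$ for $2\le2^i<N$, and let $S_i$ be a certificate for $T_i$ from Theorem \ref{main}(b). These sets and the integers of Lemma \ref{list} depend only on $G$ and its enumeration, and we regard them as precomputed.

\begin{algorithm}\label{alg} (Certified reconstruction of non-negative vectors)\\
\textbf{Input:} access to the data $y$; noise bound $\delta\ge0$; precomputed tables.
\begin{enumerate}
\item Let $i_0$ be the largest $i\ge1$ with $2^ii^4\le\log N$, or $i_0:=1$ if there is none.
\item For $i=i_0,i_0+1,\dots$, as long as $2^i<N$, do
\begin{itemize}
\item Variant A: let $\Lambda:=G$.\\
Variant B (for $G=\Z_N$, $N=2^J$): let $\Lambda$ be the list from Lemma \ref{list} for $T_i$.
\item Read $y$ on $S_i$, and apply the test from (1) to $T_i+\mu$ for each $\mu\in\Lambda$.
\item If a test returns a vector $z$, go to the output.
\end{itemize}
\item Read all data, and let $z$ be the real part of their inverse Fourier transform.
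\end{enumerate}
\textbf{Output:} the nonzero entries of the positive part $x'$ of $z$.
\end{algorithm}

\begin{theorem}
Let $x\in\R_+^G$ be arbitrary, let $m$ be its support length with respect to the enumeration, and assume (\ref{noise}).
\begin{itemize}
\item[(a)] Both variants return $x'$ with $\|x-x'\|_2\le252\,\delta$.
\item[(b)] Variant A reads ${\cal O}(m\log^4(2m)+\log N)$ samples.
\item[(c)] If $G=\Z_N$, $N=2^J$, and $\|x\|_1>(2m+\log N)^{c_0}\delta$, then Variant B obeys the same sample bound. Apart from the precomputation, it performs $(m+\log N)^{{\cal O}(1)}$ operations.
\end{itemize}
\end{theorem}

\begin{proof}
A vector $z$ returned by a test satisfies $\|\widehat x-\widehat z\|_{S_i}\le3\delta$, so (\ref{use}) gives $\|x-z\|_2\le252\delta$. In step 3, Parseval's identity gives $\|x-z\|_2\le\delta$. Taking the positive part does not increase the error. This proves (a).

Let $i_1$ be the least $i\ge i_0$ with $2^i\ge m$. Then $2^{i_1}\le2m+\log N$. If $2^{i_1}<N$, some test succeeds in stage $i_1$ at the latest; for Variant B this follows from Lemma \ref{list}. Otherwise step 3 may be reached, but then $N\le2^{i_1}$. Stage $i_0$ reads ${\cal O}(\log N)$ samples, and each later stage $i$ reads ${\cal O}(2^ii^4)$. Summation gives the sample bounds. Each stage of Variant B has a cost polynomial in $2^i$ and $\log N$.
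\end{proof}

\section{Lower bounds}

We finally show that neither $m$ nor $\log N$ can be removed from the sum, whatever the support is, and that the product essentially returns if no shape is prescribed. The proofs use standard pigeonhole and counting arguments.

\begin{theorem}\label{lower}
Fix $\delta>0$ and $\kappa\ge1$. Suppose that a deterministic, possibly adaptive algorithm returns $x'$ with $\|x-x'\|_2\le\kappa\delta$ for every $x\in\R_+^G$ and all data satisfying (\ref{noise}).
\begin{itemize}
\item[(a)] For every $T$ with $m$ elements, each $\kappa$-certificate has at least
\[
\max\Big\{\frac m2,\ \frac{\log N}{\log\lceil5\kappa\rceil}\Big\}
\]
elements. The frequencies that the algorithm reads on the exact data of $3\kappa\delta\,1_T$ form a $3\kappa$-certificate for $T$.
\item[(b)] For every $m\le N$, the algorithm reads at least $m\log(N/m)/(2\log(4\kappa m+3))$ samples for some $m$-sparse $x\ge0$ and some data satisfying (\ref{noise}).
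\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $S$ be a $\kappa$-certificate. The sampling map $\R^T\to\C^S$ is injective, so $2|S|\ge m$. Next, divide the unit circle into $q=\lceil5\kappa\rceil$ equal arcs. If $q^{|S|}<N$, there are $u\ne v$ such that $\chi(u)$ and $\chi(v)$ lie in the same arc for all $\chi\in S$. For $t\in T$, the vector $h=1_{\{t+u-v\}}-1_{\{t\}}$ is admissible. This gives the contradiction $\sqrt2\le2\pi\kappa/q\le2\pi/5$.

Now let $S$ be the set read for $x=3\kappa\delta\,1_T$. If $S$ is not a $3\kappa$-certificate, there is an admissible $h$ with $\|h\|_2=3\kappa\delta$ and $\|\widehat h\|_S<\delta$. Then $x+h\ge0$, and the samples that were read are also valid data for $x+h$. The common output implies $\|h\|_2\le2\kappa\delta$, a contradiction.

(b) The $\binom Nm$ vectors $2\kappa\delta\,1_T$ with $|T|=m$ have mutual distances greater than $2\kappa\delta$, so they require different outputs. We round their Fourier data to the nearest point of $\delta(\Z+{\rm i}\Z)$. Each sample then has at most $(4\kappa m+3)^2$ possible values. If at most $s$ samples are read for each of these vectors, then $(4\kappa m+3)^{2s}\ge\binom Nm\ge(N/m)^m$.
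\end{proof}

\begin{remark}
1. Non-negativity is essential for Theorem \ref{main}, even if the data are exact and both vectors are known to be supported in translates of $T$. Let $T$ be a proper subgroup of $G=\Z_2^n$. Its annihilator $T^\perp$ has $m$ cosets, each an affine space of dimension $\log_2(N/m)$. If $|S|\le m\log_2(N/m)$, then the elements of $S$ in some coset $\chi_0T^\perp$ lie in an affine hyperplane of that coset. They thus satisfy $\chi(u)=\zeta$ for some $u\notin T$ and some sign $\zeta$. The transform of $x=\chi_01_T$ vanishes outside this coset. Hence $x$ and the translate of $\zeta x$ by $u$ are different vectors with the same samples on $S$.

2. For bounded error amplification, the least size of a certificate lies between $c(m+\log N)$ and $C(m\log^4(2m)+\log N)$ for every $T$. We do not know whether some sets $T$ require a factor that grows with $m$, or whether certificates of the size in Theorem \ref{main} can be found in time polynomial in $m$ and $\log N$.
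\end{remark}

\end{document}
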